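\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Crit}{Crit}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Critical penalties for pointwise Goldenshluger--Lepski selection
in regression models with weakly dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
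A regression function $r=m/g$ is estimated at a point by a quotient of two kernel estimators, each with a bandwidth selected by the method of Goldenshluger and Lepski (GL). Bertin, Ferm\'in and Padrino asked whether the two penalty constants $\gamma$ and $\gamma^*$ have critical values, and how the two selections interact. We answer by computing the exact exponent of the risk for all constants and all polynomial or geometric mixing rates. For smoothness $\beta$, kernel $K$ and strong mixing coefficients at most $k^{-\theta}$, it is
\[
\min\Big\{\frac{2\beta}{2\beta+1},\ (1+\|K\|_1)^2\gamma,\ \gamma^*,\ \frac{\theta}{\theta+2}\Big\}.
\]
The loss is quadratic, and is truncated at $1$ under polynomial mixing. Thus the critical constants are those of independent data when $\theta>4\beta$, and no constants work when $\theta<4\beta$. The same mixing threshold holds for every adaptive estimator of $g$ that ignores the order of the sample. We also show that a penalty that is too small in the numerator does its damage by oversmoothing. Finally, the transition visible in a single sample occurs at $\gamma\asymp\log\log n/\log n$, far below the critical constant.
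\end{abstract}

\tableofcontents

\section{Introduction}

This article is concerned with the calibration of pointwise bandwidth selection in the regression model $Y_i=r(X_i)+\varepsilon_i$, where the $X_i$ are weakly dependent and have an unknown density $g$. The Goldenshluger--Lepski (GL) method \cite{GL11,GL14} compares estimators in pairs and discounts each comparison by a penalty. Oracle inequalities show that it works when the penalty constant is large and the dependence is weak. They do not say how large or how weak, nor what happens otherwise.

Minimal penalties were introduced for model selection by Birg\'e and Massart \cite{BM}; see \cite{Arlot} for a survey. For the GL method, the closest earlier result is due to Lacour and Massart \cite{LM}. They consider independent data, the $L^2$ loss and a simplified rule without auxiliary estimators. Below a critical constant their rule selects one of the smallest bandwidths with high probability, and the resulting jump can be used for calibration. This line of work continues in \cite{LMR}, and a minimal constant for wavelet thresholding is found in \cite{RRT}. For pointwise risk, the logarithmic price of adaptation goes back to \cite{Lepski,BL}. Sharp thresholds for Lepski's rule in Gaussian white noise are given in \cite{LS}, and a calibration scheme in \cite{SV}.

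Under geometric mixing, Bertin and Klutchnikoff \cite{BK} proved that a pointwise GL estimator of $g$ is adaptive. Bertin, Ferm\'in and Padrino \cite{BFP} combined it with a GL estimator of $m=rg$, obtaining a quotient with two bandwidths of the kind studied in \cite{CM}. Their procedure has two constants, $\gamma$ for $m$ and $\gamma^*$ for $g$. The available theory takes $\gamma>2$ and $\gamma^*=2$, whereas their simulations use values below $0.08$. They pose as an open problem the existence of critical values of $\gamma$ and $\gamma^*$ and the interaction of the two selections \cite[Appendix D]{BFP}. They also call for a theory of minimal penalties under dependence.

We solve this problem for the estimator of \cite{BFP}. Our contributions are as follows.
\begin{enumerate}
\item We find the exact exponent of the maximal risk for all $\gamma,\gamma^*>0$ (Theorem~\ref{th:main}). If $\beta$ is the smaller of the regularities of $m$ and $g$, the critical constants are
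\[
\gamma_c=\frac{2\beta}{(2\beta+1)(1+\|K\|_1)^2},\qquad \gamma_c^*=\frac{2\beta}{2\beta+1}.
\]
They are valid for mixing rates $k^{-\theta}$ with $\theta>4\beta$. For $\theta<4\beta$ every choice of constants loses a power of $n$.
\item We obtain the subcritical exponent at each fixed nondegenerate model (Theorem~\ref{th:fixed}). Neither selection compensates for the other. When $\gamma$ is the limiting parameter, almost all the risk comes from bandwidths that are too \emph{large}, in contrast with \cite{LM}.
\item The threshold $\theta=4\beta$ applies to every adaptive estimator of $g(x)$ that is a symmetric function of the sample. The GL estimator has the best exponent in this class (Theorem~\ref{th:blind}).
\item The GL criterion has a sharp observable jump, but at a value of $\gamma$ of order $\log\log n/\log n$ (Theorem~\ref{th:jump}). No fixed multiple of this value gives the critical constant.
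\end{enumerate}
To our knowledge, these are the first exact minimal-penalty results for pointwise GL selection, even for independent observations.

Section~\ref{sec:model} gives the hypotheses and Section~\ref{sec:proc} recalls the estimator. The risk is studied in Section~\ref{sec:res} and calibration in Section~\ref{sec:cal}. All theorems are proved in the appendices.

\section{Model}\label{sec:model}

The observations are
\[
Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n.
\]
The $X_i$ have a common density $g$. The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$, and are independent of $(X_i)$. We put $m=rg$ and estimate $r$ at a fixed point $x$.

Fix constants $0<g_{\inf}<g_{\sup}$, $r_{\sup}>0$, $Q>g_{\sup}^2$ and $a\in(0,1)$, and an interval $I$ centred at $x$ with $|I|g_{\sup}<1$. The strong mixing coefficient $\alpha_k$ is the supremum of $|\Pp(B\cap B')-\Pp(B)\Pp(B')|$ over all $j$, $B\in\sigma(X_i,i\le j)$ and $B'\in\sigma(X_i,i\ge j+k)$. For $\theta\in(0,\infty]$ we make the following hypotheses.
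\begin{itemize}
\item[$(H_1)$] $g_{\inf}\le g\le g_{\sup}$ on $I$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $Q$ on $I^2$.
\item[$(H_3)$] For $k\ge1$, $\alpha_k\le k^{-\theta}$ if $\theta<\infty$, and $\alpha_k\le a^k$ if $\theta=\infty$.
\item[$(H_4)$] $|r|\le r_{\sup}$ on $I$.
\end{itemize}
The case $\theta=\infty$ is the setting of \cite{BFP}, with a fixed neighbourhood of $x$.

Let $\Sigma(s,L)$ be the class of functions $f$ with $|f^{(l)}(u)-f^{(l)}(v)|\le L|u-v|^{s-l}$ on $I$, where $l$ is the largest integer smaller than $s$. We denote by $\cP_\theta$ the set of models satisfying $(H_1)$--$(H_4)$ with $m\in\Sigma(\beta_1,L_1)$ and $g\in\Sigma(\beta_2,L_2)$. Throughout,
\[
\beta=\beta_1\wedge\beta_2,\qquad \lambda(s)=\frac{2s}{2s+1},\qquad
\tau=\frac{\theta}{\theta+2},\qquad \Lambda=\log n,
\]
with $\tau=1$ if $\theta=\infty$. The loss is
\[
w(y)=y^2\quad\text{if }\theta=\infty,\qquad w(y)=y^2\wedge1\quad\text{if }\theta<\infty .
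\]
All our lower bounds therefore hold for the mean squared error as well. Under polynomial mixing, the upper bounds are claimed only for the truncated loss.

\section{Statistical Procedure}\label{sec:proc}

The kernel satisfies the following hypothesis.
\begin{itemize}
\item[$(H_5)$] $K$ is bounded, vanishes outside $[-1,1]$, has integral $1$, and $\int u^jK(u)\,du=0$ for all integers $1\le j<\beta_1\vee\beta_2$.
\end{itemize}
We omit the argument $x$ from estimators. With $K_h=h^{-1}K(\cdot/h)$, let
\[
\hat m_h=\frac1n\sum_{i=1}^nK_h(x-X_i)Y_i,\qquad
\hat g_h=\frac1n\sum_{i=1}^nK_h(x-X_i),
\]
and let $\hat m_{h,h'}$ be defined like $\hat m_h$ with the kernel $K_h*K_{h'}$. The two rules below are those of \cite{BFP}, with arbitrary $\gamma,\gamma^*>0$. Ties are resolved in favour of the largest bandwidth.

\medskip\noindent\textbf{Selection for the numerator.}
Let $\cH=\{e^{-k}:k\in\mathbb N\}\cap[\Lambda^8/n,\Lambda^{-2}]$ and $A_1=(r_{\sup}^2+\sigma^2)g_{\sup}\|K\|_2^2$. The penalty is
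\[
V(h)=(1+\Lambda^{-1/5})\sqrt{\frac{2\kappa A_1\Lambda}{nh}},\qquad\text{where }\ \kappa=(1+\|K\|_1)^2\gamma .
\]
The bandwidth $\hat h$ minimizes $\Crit(h)=A(h)+V(h)$ over $\cH$, where
\[
A(h)=\max_{h'\in\cH}\{|\hat m_{h,h'}-\hat m_{h'}|-V(h')\}_+ .
\]

\noindent\textbf{Selection for the denominator.}
Let $\cH^*=\{2^{-k}:k\in\mathbb N\}\cap[e^{\sqrt\Lambda-1}/n,e^{-\sqrt\Lambda}]$ and
\[
V^*(h)^2=2\gamma^*|\log h|\Big(\frac1{n^2}\sum_{i=1}^nK_h^2(x-X_i)+\frac{\Lambda^{-1/2}}{nh}\Big).
\]
The bandwidth $\hat h^*$ minimizes $\Crit^*(h)=A^*(h)+V^*(h)$ over $\cH^*$, where
\[
A^*(h)=\max_{h'\in\cH^*}\{|\hat g_{h\vee h'}-\hat g_{h'}|-V^*(h')-V^*(h\vee h')\}_+ .
\]

The final estimator and its risk at a model $P$ are
\[
\hat r=\frac{\hat m_{\hat h}}{\max\{\hat g_{\hat h^*},1/\Lambda\}},\qquad R_n(P)=\E\,w(\hat r-r(x)).
\]

\section{Results}\label{sec:res}

\subsection{Exact exponent and critical constants}

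\begin{theorem}[Exact exponent]\label{th:main}
Let $\theta\in(0,\infty]$ and $\gamma,\gamma^*>0$. There is a constant $C$ such that, for large $n$,
\begin{equation}\label{eq:upper}
\sup_{P\in\cP_\theta}R_n(P)\le C\Big\{\Big(\frac{\Lambda}{n}\Big)^{\lambda(\beta)}+n^{-\kappa}+n^{-\gamma^*}+\Lambda^6n^{-\tau}\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:exact}
\sup_{P\in\cP_\theta}R_n(P)=n^{-\min\{\lambda(\beta),\,\kappa,\,\gamma^*,\,\tau\}+o(1)}.
\end{equation}
\end{theorem}

Since $\tau>\lambda(\beta)$ is equivalent to $\theta>4\beta$, we deduce the following characterization, which includes the critical values themselves.

\begin{corollary}[Adaptivity]\label{cor}
Let $\theta\ne4\beta$. Then $\sup_{\cP_\theta}R_n=O\big((\log n/n)^{2\beta/(2\beta+1)}\big)$ if and only if
\[
\gamma\ge\gamma_c,\qquad\gamma^*\ge\gamma_c^*\qquad\text{and}\qquad\theta>4\beta .
\]
\end{corollary}

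\begin{remark}
For a nonnegative symmetric kernel and $\beta_1=\beta_2=2$, we get $\gamma_c=1/5$ and $\gamma_c^*=4/5$. The values $\gamma=(1+\|K\|_1)^{-2}$ and $\gamma^*=1$ exceed the critical ones for every $\beta$. At $\theta=4\beta$ the exponent is known from \eqref{eq:exact}, but we do not determine the power of the logarithm.
\end{remark}

\begin{remark}\label{rem:oracle}
For $\theta\ge2$ the classical covariance bound (see \cite{Bosq}) shows that $\hat m_h$ and $\hat g_h$ have variance at most
\[
\frac Cn\Big(\frac1h+\sum_{k\ge1}\min\{1,h^{-2}k^{-\theta}\}\Big)\le\frac{C'}{nh}.
\]
A deterministic pair of bandwidths then gives the quotient the risk $O(n^{-\lambda(\beta)})$. So for $2\le\theta<4\beta$ the family contains a rate-optimal estimator, and the GL method misses its rate whatever the constants.
\end{remark}

\subsection{Fixed models and the interaction of the two selections}

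The subcritical loss is not confined to least favourable models. For $P\in\cP_\theta$, put
\[
v_P=(r(x)^2+\sigma^2)g(x)\|K\|_2^2,\qquad \kappa_P=\kappa A_1/v_P\ge\kappa,
\]
and let $b(h)=K_h*m(x)-m(x)$ be the bias of $\hat m_h$. We use a nondegeneracy hypothesis.
\begin{itemize}
\item[$(H_6)$] $r(x)\neq0$, and there are $c_0,s_0>0$ such that $|b(h)|\ge c_0h^{s_0}$ for all small $h$.
\end{itemize}
For infinitely differentiable $m$, the second condition holds as soon as $m^{(j)}(x)\int u^jK(u)\,du\neq0$ for some $j\ge1$.

\begin{example}\label{ex}
There is an even integer $s_0>\beta_1$ with $\int u^{s_0}K(u)\,du\ne0$. Otherwise the even part of $K$ would vanish, by the Weierstrass theorem. Take an i.i.d.\ design and, on $I$,
\[
g(u)=g_0\in(g_{\inf},g_{\sup}),\qquad m(u)=r_0g_0+\mu(u-x)^{s_0},\qquad 0<r_0<r_{\sup}.
\]
For small $\mu\ne0$ this model belongs to every $\cP_\theta$ and satisfies $(H_6)$. The sign of $b$ can be chosen through $\mu$, and $\kappa_P\to\kappa$ as $(r_0,g_0)\to(r_{\sup},g_{\sup})$.
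\end{example}

\begin{theorem}[Subcritical risk]\label{th:fixed}
Let $P\in\cP_\theta$ satisfy $(H_6)$, and suppose that $\kappa_P\wedge\gamma^*<\lambda(\beta)\wedge\tau$.
\begin{itemize}
\item[i)] $R_n(P)=n^{-\min\{\kappa_P,\gamma^*\}+o(1)}$.
\item[ii)] If $\kappa_P<\gamma^*$, then for every $\eta>0$ there is $c>0$ such that, for large $n$,
\[
\E\big[w(\hat r-r(x))\one_{\{\hat h\le n^{-\eta}\}}\big]\le n^{-c}R_n(P).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part i) settles the interaction. Although the two rules use the same design, their failures do not cancel, and increasing one constant does not repair the other. Part ii) says that the risk is carried by bandwidths larger than any negative power of $n$. The mechanism is as follows. With probability $n^{-\kappa_P+o(1)}$, the error at the smallest bandwidth $h_0$ slightly exceeds $V(h_0)$, say upwards. This single comparison then dominates $A(h)$, and the criterion becomes
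\[
\hat m_{h_0}-V(h_0)-\hat m_{h,h_0}+V(h).
\]
Minimizing it rewards a large positive bias.
\end{remark}

\subsection{The mixing threshold for general estimators}

\begin{definition}
An estimator $\tilde g$ of $g(x)$ is \emph{order-blind adaptive} if it is a symmetric function of $X_1,\dots,X_n$ and, for every $s\in(0,1)$, its mean squared error is at most $n^{-\lambda(s)+o(1)}$ uniformly over i.i.d.\ samples whose density satisfies $(H_1)$ and belongs to $\Sigma(s,L_2)$.
\end{definition}

\begin{theorem}[Order-blind adaptation]\label{th:blind}
Let $\theta<\infty$. Every order-blind adaptive estimator satisfies
\[
\sup_{P\in\cP_\theta}\E\,w(\tilde g-g(x))\ge n^{-\min\{\lambda(\beta_2),\tau\}-o(1)} .
\]
For $\gamma^*\ge1$, the estimator $\hat g_{\hat h^*}$ is order-blind adaptive and attains this exponent.
\end{theorem}

\begin{remark}
Every procedure computed from the empirical measure is symmetric, including Lepski's rule and wavelet thresholding. By Remark~\ref{rem:oracle}, such procedures pay a polynomial price for adaptation when $2\le\theta<4\beta_2$. The theorem does not cover methods that use blocks of consecutive observations, such as the median of means \cite{LT}. Nor does it cover direct estimators of $r$, such as that of \cite{DG}.
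\end{remark}

\section{Calibration}\label{sec:cal}

Minimal-penalty calibration looks for a jump as the constant varies, and multiplies its location by a fixed factor \cite{BM,LM}. We locate the jump for the numerator. The statistic $\mathcal C_n(\gamma)=\min_{h\in\cH}\Crit(h)$ is the rule's own estimate of its error. Put
\[
\gamma_n^\circ=\frac{v_P}{A_1(1+\|K\|_1)^2}\,\frac{\log\log n}{\log n}.
\]

\begin{theorem}[Observable transition]\label{th:jump}
Let $P\in\cP_\theta$ with $\theta>4\beta_1$, and let $\eta\in(0,1)$ and $\Gamma>0$. There is a constant $C$ such that the following hold with probability tending to one.
\begin{itemize}
\item[i)] For all $\gamma\in[(1+\eta)\gamma_n^\circ,\Gamma]$,
\[
\mathcal C_n(\gamma)+|\hat m_{\hat h}-m(x)|\le C(\log n/n)^{\beta_1/(2\beta_1+1)}.
\]
\item[ii)] For all $\gamma\in[1/\log n,(1-\eta)\gamma_n^\circ]$, we have $\mathcal C_n(\gamma)\ge n^{-\eta}$.
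\end{itemize}
\end{theorem}

\begin{remark}
There are thus two transitions, whereas in \cite{LM} there is one. A typical sample shows a jump at $\gamma_n^\circ$, and gives the adaptive rate at every fixed $\gamma>0$. The transition of the risk is caused by rare samples, and lies higher by a factor of order $\log n/\log\log n$. This is consistent with the small constants chosen in the simulations of \cite{BFP}, although the implementation there differs from the rule analysed here and our results are asymptotic.
\end{remark}

\appendix

\section{Technical Results}

\subsection{Notation}

Positive constants $C,c$ do not depend on $n$ and may change from line to line. We take $n$ large. We often use $w(y+y')\le2w(y)+2w(y')$ and $w(My)\le M^2w(y)$ for $M\ge1$. Taylor's formula and $(H_5)$ give
\begin{equation}\label{eq:bias}
|b(h)|\le Ch^{\beta_1},\quad |\E\hat m_{h,h'}-\E\hat m_{h'}|\le Ch^{\beta_1},\quad |\E\hat g_h-g(x)|\le Ch^{\beta_2}.
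\end{equation}
Note also that $\hat m_{h,h'}=\hat m_{h',h}$.

A \emph{local function} is a function $f(X,\varepsilon)=f^0(X)+f^1(X)\varepsilon$, where $f^0,f^1$ are bounded and vanish outside $I$. We write $\bar f=|f^0|+|f^1|$, and $\|\bar f\|_1,\|\bar f\|_\infty$ for its Lebesgue norms. We put $\langle f,f'\rangle=\E[ff']$, $\|f\|^2=\langle f,f\rangle$, $\tilde f=f/\|f\|$ and
\[
S(f)=\frac1n\sum_{i=1}^n\{f(X_i,\varepsilon_i)-\E f\}.
\]
The same statistic computed from i.i.d.\ copies of $(X_1,\varepsilon_1)$ is denoted by $S^\circ(f)$.

We say that $f$ has \emph{scale} $h\in[\Lambda^8/n,1]$ if $\|\bar f\|_\infty\le C/h$ and $\|\bar f\|_1\le C$. If $f$ has scale $h$ and $f'$ has any scale, then
\begin{equation}\label{eq:ip}
|\langle f,f'\rangle|\le \E|ff'|\le C/h .
\end{equation}
The functions
\[
f_h=K_h(x-X)Y,\qquad f_{h,h'}=K_h*K_{h'}(x-X)Y,\qquad k_h=K_h(x-X)
\]
and $hk_h^2$ have scale $h$. Let $\cF$ consist of the $f_h$ and $f_{h,h'}$ with $h,h'\in\cH$ and the $k_h$ with $h\in\cH^*$, each taken with scale $h$. It has $O(\Lambda^2)$ elements.

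Given $X$, a local function is Gaussian. Hence $\E|f|^j\le\frac{j!}2\|f\|^2(C\|\bar f\|_\infty)^{j-2}$ for $j\ge3$, and Bernstein's inequality \cite[Theorem 2.10]{BLM} gives, for $t\ge0$,
\begin{equation}\label{eq:bern}
\Pp\big(|S^\circ(f)|\ge q_f(t)\big)\le2e^{-t},\qquad q_f(t)=\|f\|\sqrt{2t/n}+C\|\bar f\|_\infty t/n .
\end{equation}
If $f$ has scale $h$ and $t=O(\Lambda)$, then $q_f(t)\le C\sqrt{t/(nh)}$, and the second term of $q_f(t)$ is at most $C\Lambda^{-7/2}\sqrt{t/(nh)}$.

Finally, let $\ell=\lceil n^{2/(\theta+2)}\rceil$ if $\theta<\infty$, and $\ell=\lceil\Lambda^2\rceil$ if $\theta=\infty$. Then $\ell/n\le C\Lambda^2n^{-\tau}$. The quantity $n\alpha_\ell/\ell$ is at most $n^{-\tau}$ in the first case and at most $n^{-10}$ in the second.

\subsection{Statements of technical results}

The first lemma compares dependent and independent samples without changing any constant in the threshold. It is a Fourier form of the local dependence argument used in Poisson approximation \cite{Chen}.

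\begin{lemma}\label{l:comp}
For every local function $f$ and $t\in\R$,
\begin{equation}\label{eq:cf}
\big|\E e^{itS(f)}-\E e^{itS^\circ(f)}\big|\le C\Big(\frac\ell n\,t^2\|\bar f\|_1^2+\frac n\ell\alpha_\ell\Big).
\end{equation}
If $\|\bar f\|_1\le C$, $|u|\le n^4$ and $1/n\le\delta\le n^4$, then
\begin{equation}\label{eq:tail}
\Pp(S(f)\ge u+\delta)\le\Pp(S^\circ(f)\ge u)+C\Big(\frac{\ell\|\bar f\|_1^2}{n\delta^2}+\Lambda\frac n\ell\alpha_\ell+n^{-10}\Big),
\end{equation}
and the same holds with $S$ and $S^\circ$ exchanged.
\end{lemma}

\begin{lemma}\label{l:excess}
Let $f$ have scale $h$, and let $0\le t=O(\Lambda)$, $\delta\in[1/n,1]$ and $R\in(0,\infty]$. Then
\begin{itemize}
\item[i)] $\Pp(|S(f)|\ge q_f(t)+\delta)\le2e^{-t}+C\Lambda^2n^{-\tau}\delta^{-2}$;
\item[ii)] $\E\,w\big(R\wedge\{|S(f)|-q_f(t)\}_+\big)\le Ce^{-t}\min\{R^2,(nh)^{-1}\}+C\Lambda^3n^{-\tau}$.
\end{itemize}
\end{lemma}

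\begin{lemma}\label{l:md}
Let $0<d<1$, and let $t\to\infty$ with $t=O(\Lambda)$. Uniformly over local functions $F$ with $\|F\|=1$, $\|\bar F\|_\infty\le C\sqrt n\Lambda^{-4}$ and $\|\bar F\|_1^2\le Cn^{d-1}$,
\[
\Pp\big(S(F)\ge\sqrt{2t/n}\big)=e^{-t(1+o(1))}+O(\Lambda^2n^{d-\tau}).
\]
The upper bound remains true if $\|F\|\le1$.
\end{lemma}

The next lemma is a version of the dominating point principle of large deviations. One prescribed deviation determines all the other statistics to first order.

\begin{lemma}\label{l:spike}
Fix $0<y<\tau$ and $\zeta>0$, and put $d=(\tau-y)/4$ and $z=\sqrt{2y\Lambda/n}$. Suppose that $\|\phi\|=1$ and that $\phi/\sqrt{h_0}$ has scale $h_0=n^{-1+o(1)}$. With probability at least $n^{-y-o(1)}$, every $f\in\cF$, of scale $h$, satisfies
\begin{equation}\label{eq:spike}
|S(f)-z\langle f,\phi\rangle|\le\zeta\sqrt{\Lambda/(nh)}+n^{-d}.
\end{equation}
\end{lemma}

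\begin{lemma}\label{l:geom}
Fix $P\in\cP_\theta$. As $h\to0$, $h\|f_h\|^2\to v_P$ and $h\|k_h\|^2\to g(x)\|K\|_2^2$. For a fixed ratio $h/h'$, the correlations $\langle\tilde f_h,\tilde f_{h'}\rangle$ and $\langle\tilde k_h,\tilde k_{h'}\rangle$ converge. There is $\rho<1$ such that, for $h'<h$ in $\cH$ and in $\cH^*$ respectively, their absolute values are at most $\min\{\rho,C\sqrt{h'/h}\}$.
\end{lemma}

The last lemma shows that a rare burst of visits near $x$ can imitate a bump in the density.

\begin{lemma}\label{l:burst}
Let $\theta<\infty$ and let $g$ be as in Example~\ref{ex}. Let $p=p_n\ge0$ be supported in $I$, with $\|p\|_\infty\to0$ and $0<N:=n\int p\le n^{\min\{\tau,1-\tau\}/3}$. Put $g_1=(1-N/n)g+p$. For large $n$ there are a stationary design with marginal density $g$, satisfying $(H_2)$ and $(H_3)$, and an event $D$ with $\Pp(D)\sim n^{-\tau}$, with the following property. Given $D$, the law of the unordered sample $\{X_1,\dots,X_n\}$ is within total variation distance $o(1)$ of that of an unordered i.i.d.\ sample from $g_1$.
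\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{l:comp}}
Let $U_j=\exp\{itf(X_j,\varepsilon_j)/n\}$ and $\mu=C|t|\|\bar f\|_1/n$. By $(H_1)$ and $(H_2)$,
\[
\E|U_j-1|\le\mu,\qquad \E|U_j-1||U_{j'}-1|\le\mu^2\quad(j\ne j').
\]
Write $U_D=\prod_{j\in D}U_j$, so that $|U_D-1|\le\sum_{j\in D}|U_j-1|$. Covariances are taken without complex conjugation. For disjoint sets $D,D'$ and any variable $Z$ with $|Z|\le1$,
\begin{equation}\label{eq:near}
|\Cov(Z(U_D-1),U_{D'})|=|\Cov(Z(U_D-1),U_{D'}-1)|\le2|D||D'|\mu^2 .
\end{equation}
Cut $\{1,\dots,n\}$ into at most $2n/\ell$ consecutive blocks $D_k$ of length $\ell$, the last possibly shorter. Let $Z_k=U_{D_1}\cdots U_{D_k}$ and $Z_0=1$. After integrating out the noise, the covariance inequality for bounded mixing variables gives $|\Cov(Z_{k-2},U_{D_k})|\le16\alpha_\ell$. Since $Z_{k-1}=Z_{k-2}+Z_{k-2}(U_{D_{k-1}}-1)$, we get
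\[
|\E Z_k-\E Z_{k-1}\,\E U_{D_k}|\le16\alpha_\ell+2\ell^2\mu^2 .
\]
Inside a block, adding one index at a time and using \eqref{eq:near} gives $|\E U_{D_k}-\prod_{j\in D_k}\E U_j|\le\ell^2\mu^2$. Summing over the blocks proves \eqref{eq:cf}.

Let $\chi$ be a smooth probability density supported in $[-1/2,1/2]$. Let $\varphi$ be the convolution of $\one_{[u+\delta/2,\,2n^{10}]}$ with $\delta^{-1}\chi(\cdot/\delta)$. Then $\one_{[u+\delta,n^{10}]}\le\varphi\le\one_{[u,\infty)}$, and its Fourier transform satisfies $|\widehat\varphi(t)|\le\min\{3n^{10},2/|t|\}|\widehat\chi(\delta t)|$. Hence
\begin{equation}\label{eq:four}
\int|\widehat\varphi(t)|\,dt\le C\Lambda,\qquad\int t^2|\widehat\varphi(t)|\,dt\le C\delta^{-2}.
\end{equation}
Fourier inversion and \eqref{eq:cf} bound $|\E\varphi(S(f))-\E\varphi(S^\circ(f))|$ by the first two remainder terms in \eqref{eq:tail}. By Markov's inequality, each of $S(f)$ and $S^\circ(f)$ exceeds $n^{10}$ with probability at most $Cn^{-10}$. \qed

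\subsubsection{Proof of Lemma \ref{l:excess}}
Part i) follows from \eqref{eq:bern} and \eqref{eq:tail} applied to $\pm f$.

For ii), let $Z=\{|S(f)|-q_f(t)\}_+$, and define $Z^\circ$ likewise. We have $q_f(t+s)\le q_f(t)+C(\sqrt s+s)/\sqrt{nh}$ for $s\ge0$. So \eqref{eq:bern} gives $\Pp(Z^\circ>0)\le2e^{-t}$ and $\E(Z^\circ)^2\le Ce^{-t}/(nh)$. For $2/n\le y\le n^3$, \eqref{eq:tail} gives
\[
\Pp(Z\ge y)\le\Pp(Z^\circ\ge y/2)+C\Big(\frac{\ell}{ny^2}+\Lambda\frac n\ell\alpha_\ell+n^{-10}\Big).
\]
Integrate against $2y\,dy$, up to $R\wedge1$ if $\theta<\infty$ and up to $R\wedge n^3$ if $\theta=\infty$. This gives the stated bound. The range $y<2/n$ adds at most $4n^{-2}$. When $\theta=\infty$, the range $y>n^3$ adds at most $n^{-6}\E S(f)^4\le Cn^{-2}$. \qed

\subsubsection{Proof of Lemma \ref{l:md}}
We have $\E F\to0$ and $\|\bar F\|_\infty\sqrt{t/n}\to0$. The moment bounds preceding \eqref{eq:bern} therefore give, for every $s\in\R$,
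\[
t^{-1}\log\E\exp\{s\sqrt{nt}\,S^\circ(F)\}\to s^2/2 .
\]
By the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}, $t^{-1}\log\Pp(S^\circ(F)\ge u\sqrt{t/n})\to-u^2/2$ for every $u>0$. This holds along any admissible sequence of functions, hence uniformly. If $\|F\|\le1$, the upper bound follows from \eqref{eq:bern}. Now apply \eqref{eq:tail} in both directions with $\delta=n^{-1/2}=o(\sqrt{t/n})$. \qed

\subsubsection{Proof of Lemma \ref{l:spike}}
Since $3d-\tau=-y-d$, Lemma~\ref{l:md} shows that $B=\{S(\phi)\ge z\}$ has probability $n^{-y+o(1)}$. It suffices to show, uniformly in $f\in\cF$, that $B$ occurs and \eqref{eq:spike} fails with probability at most $n^{-y-c}$.

If $nh>n^{3d}$, then $z|\langle f,\phi\rangle|$ and $q_f(\Lambda)$ are $o(n^{-d})$. Lemma~\ref{l:excess}~i) bounds the probability of failure by $2/n+C\Lambda^2n^{2d-\tau}$.

If $nh\le n^{3d}$, put $f'=\pm\sqrt hf$, $u=\langle f',\phi\rangle$ and $\zeta'=\zeta/\sqrt{2y}$. Both $\|f'\|$ and $u$ are bounded. On $B$, failure of \eqref{eq:spike} implies that, for one choice of sign and all $s>0$,
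\[
S(\phi+sf')\ge z(1+su+s\zeta').
\]
On the other hand $\|\phi+sf'\|^2\le1+2su+Cs^2$. For a small fixed $s$,
\[
(1+su+s\zeta')^2\ge(1+s\zeta')(1+2su+Cs^2).
\]
By Lemma~\ref{l:md}, the probability is at most $n^{-y(1+s\zeta')+o(1)}+n^{-y-d+o(1)}$. \qed

\subsubsection{Proof of Lemma \ref{l:geom}}
The limits follow from the continuity of $r$ and $g$ at $x$. For $h/h'=u>1$, both correlations tend to $\int KK_u/(\|K\|_2\|K_u\|_2)$. The functions $K$ and $K_u$ have the same integral $1$ and different $L^2$ norms, so they are not proportional, and this limit lies in $(-1,1)$. The bound $C\sqrt{h'/h}$ comes from \eqref{eq:ip}. It is below $1/2$ for all but finitely many ratios in the grids, which gives $\rho$. \qed

\subsubsection{Proof of Lemma \ref{l:burst}}
Let $(B_j)_{j\in\mathbb Z}$ be i.i.d.\ Bernoulli variables with mean $\ell^{-1-\theta}$. Put $\xi_i=\max_{i-\ell<j\le i}B_j$ and $\pi=\E\xi_i\le\ell^{-\theta}$. Let $U=p/\int p$ and $\Psi=(N/\ell)(U-g)$. Given $(B_j)$, draw the $X_i$ independently with densities $g+(\xi_i-\pi)\Psi$. These are probability densities, because $N\le\ell$ and $\pi\Psi\le n^{-\tau}p$. The process is stationary with marginal density $g$.

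The density of $(X_i,X_j)$ is $g\otimes g+\Cov(\xi_i,\xi_j)\Psi\otimes\Psi$. On $I$ we have $|\Psi|\le C(n/\ell)\|p\|_\infty$. So on $I^2$ this density is at most
\[
g_{\sup}^2+Cn^2\ell^{-2-\theta}\|p\|_\infty^2=g_{\sup}^2+o(1),
\]
which gives $(H_2)$.

For $k\ge\ell$ we have $\alpha_k=0$. For $k<\ell$, generate $X_i$ from $\xi_i$ and an independent uniform variable, and rebuild $(X_i)_{i\ge1}$ after setting $B_j=0$ for all $j\le0$. The new sequence is independent of $(X_i)_{i\le0}$. It differs from the old one with probability at most $\ell\cdot\ell^{-1-\theta}$. Hence $\alpha_k\le\ell^{-\theta}\le k^{-\theta}$, which gives $(H_3)$.

Let $D$ be the event that exactly one $B_j$ with $1-\ell<j\le n$ equals $1$, and that its index lies in $[1,n-\ell+1]$. Then $\Pp(D)\sim n\ell^{-1-\theta}\sim n^{-\tau}$. On $D$, exactly $\ell$ of $\xi_1,\dots,\xi_n$ equal $1$. Replacing the conditional densities by $g+\xi_i\Psi$ changes the law by at most $n\pi N/\ell\le Nn^{-\tau}=o(1)$. After this change, the unordered sample consists of a $\mathrm{Bin}(\ell,N/\ell)$ number of draws from $U$, completed by draws from $g$. An i.i.d.\ sample from $g_1$ has the same description with $\mathrm{Bin}(n,N/n)$. By Le Cam's inequality \cite{LeCam}, both binomial laws are within $N^2/\ell=o(1)$ of the Poisson law with mean $N$. \qed

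\section{Upper Bounds for the Selected Estimators}\label{app:upper}

For $j=1,2$ let $\psi_j=(\Lambda/n)^{\lambda(\beta_j)/2}$. Choose $h_1\in\cH$ and $h_2\in\cH^*$ with $h_j\asymp(\Lambda/n)^{1/(2\beta_j+1)}$.

\subsection{Proof of inequality (\ref{eq:upper})}

\textbf{Numerator.} Let
\[
T=\max_{h\in\cH}\{|S(f_h)|-V(h)\}_+,\qquad T'=\max_{h\in\cH}|S(f_{h_1,h})| .
\]
Inserting $\hat m_{h_1,\hat h}$ gives the usual inequality
\[
|\hat m_{\hat h}-\hat m_{h_1}|\le A(h_1)+V(\hat h)+A(\hat h)+V(h_1)\le2\Crit(h_1).
\]
Together with \eqref{eq:bias}, this yields
\begin{equation}\label{eq:orm}
\Crit(h_1)\le C\psi_1+T+T',\qquad|\hat m_{\hat h}-m(x)|\le C\psi_1+3T+2T' .
\end{equation}
Lemma~\ref{l:excess}~ii) with $t=\Lambda$ gives $\E w(T')\le C(\psi_1^2+\Lambda^4n^{-\tau})$. Since $\|f_h\|^2\le A_1/h$ and $\Lambda^{-7/2}=o(\Lambda^{-1/5})$, we have $V(h)\ge q_{f_h}(\kappa\Lambda)$. As $\sum_{h\in\cH}(nh)^{-1}\le C$, the same lemma gives $\E w(T)\le C(n^{-\kappa}+\Lambda^4n^{-\tau})$. Hence
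\begin{equation}\label{eq:riskm}
\E\,w(\hat m_{\hat h}-m(x))\le C(\psi_1^2+n^{-\kappa}+\Lambda^4n^{-\tau}).
\end{equation}

\noindent\textbf{Denominator.} Let $\Omega$ be the event that $|S(hk_h^2)|\le\Lambda^{-1/2}/2$ and $\hat g_h\ge g_{\inf}/2$ for all $h\in\cH^*$. By Lemma~\ref{l:excess}~i), $\Pp(\Omega^c)\le C\Lambda^4n^{-\tau}$. On $\Omega$,
\begin{equation}\label{eq:Vstar}
V^*(h)^2=\frac{2\gamma^*|\log h|}{n}\Big(\|k_h\|^2+\frac{u_h\Lambda^{-1/2}}h\Big),\qquad \frac12\le u_h\le\frac32 ,
\end{equation}
so that $q_{k_h}(\gamma^*|\log h|)\le V^*(h)\le C\sqrt{\Lambda/(nh)}$. Put
\[
T^*=\max_{h\in\cH^*}\{|S(k_h)|-q_{k_h}(\gamma^*|\log h|)\}_+ .
\]
We have
\[
|\hat g_{\hat h^*}-\hat g_{h_2}|\le A^*(h_2\vee\hat h^*)+V^*(h_2)+V^*(\hat h^*)\le2\Crit^*(h_2).
\]
Only bandwidths $h'<h_2$ contribute to $A^*(h_2)$. Thus, on $\Omega$, $A^*(h_2)\le C\psi_2+2T^*$ and $|\hat g_{\hat h^*}-g(x)|\le C\psi_2+5T^*$. The sum $\sum_{h\in\cH^*}h^{\gamma^*}/(nh)$ is at most $Cn^{-\gamma^*}$ if $\gamma^*<1$, and at most $C\Lambda/n$ otherwise. By Lemma~\ref{l:excess}~ii),
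\begin{equation}\label{eq:riskg}
\E[w(\hat g_{\hat h^*}-g(x))\one_\Omega]\le C(\psi_2^2+n^{-\gamma^*}+\Lambda^4n^{-\tau}).
\end{equation}

\noindent\textbf{Quotient.} Let $G$ be the maximum of the $|S(f_h)|$, $h\in\cH$, and the $|S(k_h)|$, $h\in\cH^*$. Lemma~\ref{l:excess}~ii) with $t=\Lambda$ gives $\E w(\{G-1\}_+)\le C\Lambda^4n^{-\tau}$. Hence, for every event $B$,
\begin{equation}\label{eq:bad}
\E[w(1+G)\one_B]\le C(\Pp(B)+\Lambda^4n^{-\tau}).
\end{equation}
In particular, \eqref{eq:riskg} remains true without $\one_\Omega$. Since $|\hat r-r(x)|\le C\Lambda(1+G)$, the event $\Omega^c$ contributes at most $C\Lambda^6n^{-\tau}$ to $R_n(P)$. Whenever $\hat g_{\hat h^*}\ge g_{\inf}/2$,
\begin{equation}\label{eq:ratio}
\hat r-r(x)=\frac{\hat m_{\hat h}-m(x)}{\hat g_{\hat h^*}}-r(x)\Big(1-\frac{g(x)}{\hat g_{\hat h^*}}\Big).
\end{equation}
Now \eqref{eq:riskm} and \eqref{eq:riskg} give \eqref{eq:upper}. All the constants are uniform over $\cP_\theta$. \qed

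\begin{remark}\label{rem:fixed}
For a fixed $P$ and any $y<\kappa_P$, Lemma~\ref{l:geom} gives $V(h)\ge q_{f_h}(y\Lambda)$ on $\cH$. So at this model, \eqref{eq:riskm} and \eqref{eq:upper} hold with $y$ in place of $\kappa$.
\end{remark}

\subsection{Contribution of the small bandwidths}

\begin{proposition}\label{p:small}
Let $P\in\cP_\theta$ with $\kappa_P<\min\{\gamma^*,\lambda(\beta),\tau\}$, and let $\eta>0$. For some $c>0$,
\[
\E[w(\hat r-r(x))\one_{\{\hat h\le n^{-\eta}\}}]\le n^{-\kappa_P-c}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:riskg}--\eqref{eq:ratio}, it suffices to prove the bound for $\hat m_{\hat h}-m(x)$. Fix $d>0$ with $3d<\min\{\eta\beta_1,\lambda(\beta_1)/2\}$ and $6d<\tau-\kappa_P$. By \eqref{eq:orm}, Remark~\ref{rem:fixed} and Lemma~\ref{l:excess}~ii) with $R=n^{-d}$,
\[
\E\,w\big(n^{-d}\wedge|\hat m_{\hat h}-m(x)|\big)\le n^{-\kappa_P-2d+o(1)}+C(\psi_1^2+\Lambda^4n^{-\tau}).
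\]
By \eqref{eq:bad}, it remains to bound the probability of
\[
B=\{\hat h\le n^{-\eta},\ |\hat m_{\hat h}-m(x)|>n^{-d}\}.
\]

Outside an event of probability at most $n^{6d-\tau+o(1)}$, Lemma~\ref{l:excess}~i) gives
\begin{equation}\label{eq:crude}
|S(f)|\le C\sqrt{\Lambda/(nh)}+n^{-3d}\qquad\text{for every }f\in\cF\text{ of scale }h.
\end{equation}
Suppose that $B$ and \eqref{eq:crude} hold, and write $h=\hat h$. Then $V(h)\ge cn^{-d}$. Hence $nh\le n^{3d}$, and $\psi_1$, $T'$ and $h^{\beta_1}$ are all $o(V(h))$. Since $V(h)\le\Crit(h)\le\Crit(h_1)$, we have $A(h_1)>0$. Let $h'$ attain the maximum in $A(h_1)$, and let $\varsigma$ be the sign of $S(f_{h'})$. By \eqref{eq:bias},
\begin{align*}
\Crit(h_1)&=\varsigma S(f_{h'})-V(h')+o(V(h)),\\
\Crit(h)&\ge\varsigma S(f_{h'})-V(h')-\varsigma S(f_{h,h'})+(1-o(1))V(h).
\end{align*}
It follows that two deviations occur together:
\begin{equation}\label{eq:two}
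\varsigma S(f_{h'})\ge V(h')+(1-o(1))V(h),\qquad\varsigma S(f_{h,h'})\ge(1-o(1))V(h).
\end{equation}
By the first one and \eqref{eq:crude}, the ratio $u=V(h)/V(h')=\sqrt{h'/h}$ is bounded.

Now fix a deterministic triple $(h,h',\varsigma)$ with $nh\le n^{3d}$ and $u\le C$. For $s>0$ let
\[
F=\varsigma v_P^{-1/2}\big(\sqrt{h'}f_{h'}+s\sqrt hf_{h,h'}\big).
\]
By \eqref{eq:ip} and Lemma~\ref{l:geom}, $\|F\|^2\le1+2C_1su+C_1s^2+o(1)$ for some constant $C_1$. Take $s=1/C_1$, so that $\|F\|^2\le1+2u+s+o(1)$. The event \eqref{eq:two} implies
\[
S(F)\ge(1+u+s-o(1))\sqrt{2\kappa_P\Lambda/n}.
\]
Since $(1+u+s)^2\ge(1+s)(1+2u+s)$, Lemma~\ref{l:md} bounds its probability by $n^{-(1+s)\kappa_P+o(1)}+n^{3d-\tau+o(1)}$. There are $O(\Lambda^2)$ triples.
\end{proof}

\section{Lower Bounds and Proofs of the Theorems}

\subsection{Failure of the rule for the numerator}

In this subsection $h_0=\min\cH$, so that $V(h_0)\asymp\Lambda^{-7/2}$. Assume $(H_6)$ and choose $\bar h\in\cH$ with $\bar h\asymp\Lambda^{-3-4/\beta_1}$. Then $\bar h^{\beta_1}=o(V(h_0))$ and $|b(\bar h)|\ge\Lambda^{-C}$. Let $\varsigma$ be the sign of $b(\bar h)$. The following lemma is deterministic.

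\begin{lemma}\label{l:sat}
Fix $\eta\in(0,1/5)$ and $d>0$. Suppose that
\begin{itemize}
\item[a)] $(1+\eta)V(h_0)\le\varsigma S(f_{h_0})\le(1+3\eta)V(h_0)$;
\item[b)] $|S(f_h)|\le V(h)+n^{-d}$ for all $h\in\cH\setminus\{h_0\}$;
\item[c)] $|S(f_h)|\vee|S(f_{h,h'})|\le V(h)/4+n^{-d}$ for all $h,h'\in\cH$ with $\sqrt{h_0/h}\le4\eta$;
\item[d)] $|S(k_h)|\le e^{-\sqrt\Lambda/3}$ for all $h\in\cH^*$.
\end{itemize}
Then $|\hat r-r(x)|\ge\Lambda^{-C}$ for large $n$.
\end{lemma}

\begin{proof}
Replacing $Y$ by $-Y$, we may assume that $\varsigma=1$. By b), c) and \eqref{eq:bias}, the terms of $A(\bar h)$ with $h'\ne h_0$ are $o(V(h_0))$. By a), the quantity $\hat m_{h_0}-\hat m_{\bar h,h_0}-V(h_0)$ lies between $(\eta-o(1))V(h_0)$ and $(3\eta+o(1))V(h_0)$. Therefore
\[
\Crit(\bar h)=\hat m_{h_0}-V(h_0)-\hat m_{\bar h,h_0}+V(\bar h)\le4\eta V(h_0).
\]
It follows that $V(\hat h)\le4\eta V(h_0)$, so c) applies to $\hat h$. Moreover,
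\[
\Crit(\bar h)\ge\Crit(\hat h)\ge\hat m_{h_0}-V(h_0)-\hat m_{\hat h,h_0}+V(\hat h).
\]
Comparing the two displays gives $\hat m_{\hat h,h_0}-V(\hat h)\ge\hat m_{\bar h,h_0}-V(\bar h)$. By \eqref{eq:bias}, $\E\hat m_{h,h_0}=m(x)+b(h)+O(h_0^{\beta_1})$ uniformly in $h$. Hence c) yields
\[
b(\hat h)-\tfrac34V(\hat h)\ge b(\bar h)-O(n^{-c}).
\]
Using c) once more, $\hat m_{\hat h}-m(x)\ge b(\bar h)/2$. By d) and \eqref{eq:bias}, $|\hat g_{\hat h^*}-g(x)|\le e^{-c\sqrt\Lambda}=o(b(\bar h))$. We conclude by \eqref{eq:ratio}.
\end{proof}

Conditions a)--d) can be produced either by a moderate deviation or by a burst.

\begin{proposition}\label{p:num}
If $P\in\cP_\theta$ satisfies $(H_6)$ and $\kappa_P<\tau$, then $R_n(P)\ge n^{-\kappa_P-o(1)}$.
\end{proposition}

\begin{proof}
For small $\eta$, apply Lemma~\ref{l:spike} with $\phi=\varsigma\tilde f_{h_0}$ and $y=(1+2\eta)^2\kappa_P<\tau$. By Lemma~\ref{l:geom}, uniformly on $\cH$,
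\[
z\langle f_h,\phi\rangle=\varsigma(1+2\eta+o(1))\langle\tilde f_h,\tilde f_{h_0}\rangle V(h).
\]
By \eqref{eq:ip}, $z|\langle f,\phi\rangle|\le C_2\sqrt{h_0/h}\,V(h)$ for $f\in\cF$ of scale $h$, with $C_2$ independent of $\eta$. Choose $\eta$ with $(1+2\eta)\rho<1$ and $4C_2\eta<1/4$, and then choose $\zeta$ small. Then \eqref{eq:spike} implies a), b) and c). It also implies d), because $nh\ge e^{\sqrt\Lambda-1}$ on $\cH^*$. By Lemma~\ref{l:sat}, $R_n(P)\ge n^{-y-o(1)}$. Let $\eta\downarrow0$.
\end{proof}

\begin{proposition}\label{p:mix}
If $\theta<\infty$, then $\sup_{\cP_\theta}R_n\ge\Lambda^{-C}n^{-\tau}$.
\end{proposition}

\begin{proof}
Choose a sign $\varsigma$ for which $E=\{u:\varsigma K(u)\ge0.9\|K\|_\infty\}$ has positive measure. Take $m$ and $g$ from Example~\ref{ex}, with $b$ of sign $\varsigma$. Let $p$ be the multiple of the indicator of $x-h_0E$ determined by
\[
\varsigma\int K_{h_0}(x-u)r(u)p(u)\,du=(1+2\eta)V(h_0).
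\]
Since $r>0$ near $x$, we have $p\ge0$, $\|p\|_\infty\asymp V(h_0)$ and $\int p\asymp h_0V(h_0)$. Thus $N\le\Lambda^C$, and Lemma~\ref{l:burst} provides a model in $\cP_\theta$ with these functions $m$ and $g$. The estimator $\hat r$ is symmetric in the pairs $(X_i,Y_i)$, and the noise is independent of the design and of $D$. By Lemma~\ref{l:sat}, it therefore suffices to show that a)--d) hold with probability tending to one when the design is i.i.d.\ with density $g_1$. Here $S$ is still centred under $g$.

Under this design, \eqref{eq:bern} with $t=\sqrt\Lambda$ shows that, with probability tending to one,
\[
S(f)=\int f^0p+o\big(\sqrt{\Lambda/(nh)}\big)\qquad\text{for every }f\in\cF\text{ of scale }h.
\]
This gives a). For $h\ge eh_0$ and $\eta<1/5$,
\[
\Big|\int f_h^0\,p\Big|\le\frac{\|K\|_\infty}{h}\int rp\le\frac{1+2\eta}{0.9}\sqrt{\frac{h_0}h}\,V(h)\le0.95\,V(h),
\]
which gives b). Finally $|\int f^0p|\le Ch^{-1}\int p\le C\sqrt{h_0/h}\,V(h)$ for $f$ of scale $h$. This gives c) for small $\eta$, and d).
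\end{proof}

\subsection{Failure of the rule for the denominator}

\begin{proposition}\label{p:den}
Let $P\in\cP_\theta$ with $r(x)\ne0$. If $\gamma^*<y_1:=\min\{\kappa_P,\lambda(\beta_1),\tau\}$, then $R_n(P)\ge n^{-\gamma^*-o(1)}$.
\end{proposition}

\begin{proof}
Now let $h_0=\min\cH^*$. Take $\eta\in(0,1/5)$ with $(1+2\eta)\rho+\eta<1$ and $(1+3\eta)^2\gamma^*<y_1$. Let $\bar h=2^Jh_0$, where the fixed integer $J$ is so large that $2^{-J/2}$ and $|\langle\tilde k_{h_0},\tilde k_{\bar h}\rangle|$ are at most $\eta/4$. Put
\[
\phi_1=(1+2\eta)\tilde k_{h_0}+\eta\tilde k_{\bar h},\qquad\phi=\phi_1/\|\phi_1\|,\qquad y=\gamma^*\lim_n\|\phi_1\|^2\in(0,y_1).
\]
Let $B$ be the intersection of the event of Lemma~\ref{l:spike}, the event $\Omega$, and the event $\{|\hat m_{\hat h}-m(x)|\le n^{-(y_1-y)/3}\}$. The last two fail with probability at most $n^{-y-c}$; for the third, use Remark~\ref{rem:fixed} and Markov's inequality. So $\Pp(B)\ge n^{-y-o(1)}$.

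For $h\in\cH^*$ with $h\le\bar h$, we have $|\log h|\sim\Lambda$ and $nh=n^{o(1)}$, and the bias of $\hat g_h$ is $O(n^{-c})$. On $B$, \eqref{eq:spike} and \eqref{eq:Vstar} therefore give
\[
\frac{\hat g_h-g(x)}{V^*(h)}=\langle\tilde k_h,\phi_1\rangle+O(\zeta)+o(1).
\]
For small $\zeta$, this ratio is at least $1+\eta$ at $h_0$, at least $\eta/3$ at $\bar h$, and at most $1$ in absolute value for $h_0<h\le\bar h$. Hence the terms of $A^*(\bar h)$ with $h'\ne h_0$ vanish. Also,
\[
\hat g_{h_0}-\hat g_{\bar h}-V^*(h_0)-V^*(\bar h)\ge\eta V^*(h_0)-2V^*(\bar h)>0 .
\]
Consequently $\Crit^*(\bar h)=\hat g_{h_0}-V^*(h_0)-\hat g_{\bar h}$. For every $h\in\cH^*$, the term $h'=h_0$ shows that $\Crit^*(h)\ge\hat g_{h_0}-V^*(h_0)-\hat g_h$. It follows that, on $B$,
\[
\hat g_{\hat h^*}\ge\hat g_{\bar h}\ge g(x)+n^{-o(1)}.
\]
By \eqref{eq:ratio}, $|\hat r-r(x)|\ge n^{-o(1)}$ on $B$. Since $y\le(1+3\eta)^2\gamma^*$, we conclude by letting $\eta\downarrow0$.
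\end{proof}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:fixed}}\label{app:end}

The upper bound in Theorem~\ref{th:fixed}~i) is Remark~\ref{rem:fixed}. The lower bound is Proposition~\ref{p:num} if $\kappa_P\le\gamma^*$, and Proposition~\ref{p:den} otherwise. Part ii) follows from i) and Proposition~\ref{p:small}.

For Theorem~\ref{th:main}, only the lower bound in \eqref{eq:exact} remains. If the minimum is $\tau$, then $\theta<\infty$ and Proposition~\ref{p:mix} applies. If $\kappa\wedge\gamma^*<\lambda(\beta)\wedge\tau$, apply Theorem~\ref{th:fixed} to Example~\ref{ex} and let $\kappa_P\downarrow\kappa$.

In the remaining case the minimum is $\lambda(\beta)$, and we use the standard two-point argument. Start from the i.i.d.\ model with $g=g_0$ and $m=r_0g_0$ on $I$. Let $\chi$ be smooth and compactly supported, with $\int\chi=0$ and $\chi(0)=1$. With $h=n^{-1/(2\beta_j+1)}$, add $ch^{\beta_j}\chi((\cdot-x)/h)$ to $m$ if $j=1$, or to $g$ if $j=2$, leaving the other function unchanged. For small $c$ both models lie in $\cP_\theta$. Their Kullback divergence is $O(nh^{2\beta_j+1})=O(1)$, and their values of $r(x)$ differ by a quantity of order $h^{\beta_j}$. By \cite[Theorem 2.2]{Tsy}, every estimator has maximal risk at least $cn^{-\lambda(\beta_j)}$. \qed

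\subsection{Proof of Theorem \ref{th:blind}}

The assertions about $\hat g_{\hat h^*}$ follow from \eqref{eq:riskg} and \eqref{eq:bad}. For its adaptivity, use them with $\theta=\infty$ and $\beta_2=s$. The lower bound $cn^{-\lambda(\beta_2)}$ follows from the two models of Appendix~\ref{app:end} with $j=2$.

For the other term we compare a smooth and a rough density, as in \cite{Lepski,BL}. Let $g$ be as in Example~\ref{ex}, let $r=0$, and for small $s>0$ put
\[
h=n^{-(1-s)/(2s+1)},\qquad p(u)=L_2\{h-|u-x|\}_+^s .
\]
Then $N\le Cnh^{1+s}\le Cn^{2s}$, so Lemma~\ref{l:burst} applies. The density $g_1$ satisfies $(H_1)$ and lies in $\Sigma(s,L_2)$, and $g_1(x)-g(x)\sim L_2h^s$. Since $h^{2s}=n^{-(1-s)\lambda(s)}$, adaptivity and Markov's inequality give $|\tilde g-g_1(x)|\le L_2h^s/3$ with probability tending to one for i.i.d.\ samples from $g_1$. As $\tilde g$ is symmetric, the same holds for the design of Lemma~\ref{l:burst}, conditionally on $D$. Its risk at that design is therefore at least $cn^{-\tau}h^{2s}\ge cn^{-\tau-2s}$. Let $s\downarrow0$. \qed

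\subsection{Proof of Theorem \ref{th:jump}}

Since $\tau>\lambda(\beta_1)$, Lemma~\ref{l:excess}~i) with $\delta=\psi_1$ has remainder $O(n^{-c})$. Taking $t=\Lambda$, we see that with probability tending to one
\begin{equation}\label{eq:typ}
|S(f)|\le C\sqrt{\Lambda/(nh)}+\psi_1\qquad\text{for every }f\in\cF\text{ of scale }h.
\end{equation}
In particular $T'\le C\psi_1$. By Lemma~\ref{l:geom}, uniformly in $h\in\cH$ and $\gamma$,
\begin{equation}\label{eq:Vsmall}
V(h)=(1+o(1))\|f_h\|\sqrt{2(\gamma/\gamma_n^\circ)(\log\Lambda)/n}.
\end{equation}

i) Let $t=(1+\eta/2)\log\Lambda$. By \eqref{eq:Vsmall}, $V(h)\ge q_{f_h}(t)$ for all $\gamma\ge(1+\eta)\gamma_n^\circ$. Since $|\cH|e^{-t}\to0$, with probability tending to one $T\le\psi_1$ for all these $\gamma$. We conclude by \eqref{eq:orm}, whose constant is uniform in $\gamma\le\Gamma$.

ii) Let $t=(1-\eta/2)\log\Lambda$ and $J=\lceil(\log\Lambda)^2\rceil$. For $1\le j\le\Lambda^{1-\eta/4}$ put
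\[
h^{(j)}=e^{jJ}\min\cH=n^{-1+o(1)},\qquad F_j=\tilde f_{h^{(j)}},\qquad Z_j=\sqrt nS(F_j).
\]
Let $\varphi$ be the function in \eqref{eq:four} with $u=\sqrt{2t}-1$ and $\delta=1$. By Lemma~\ref{l:md},
\[
M:=\sum_j\E\varphi(Z_j)\ge\Lambda^{\eta/4-o(1)}\to\infty .
\]
Let $j\neq k$. For independent observations, the joint characteristic function of $(Z_j,Z_k)$ at $(s,s')$ differs from the product of the marginal ones by at most
\[
n\big|\Cov(e^{isF_j/\sqrt n},e^{is'F_k/\sqrt n})\big|\le|ss'|\big(\E|F_jF_k|+\E|F_j|\,\E|F_k|\big)\le C|ss'|e^{-J/2},
\]
by \eqref{eq:ip}. By \eqref{eq:cf}, applied to $sF_j+s'F_k$, $sF_j$ and $s'F_k$, dependence adds at most $(1+s^2+s'^2)n^{-\tau+o(1)}$. Fourier inversion and \eqref{eq:four} give $|\Cov(\varphi(Z_j),\varphi(Z_k))|\le C\Lambda^2e^{-J/2}$. So $\sum_j\varphi(Z_j)$ has variance at most $M+o(1)$. By Chebyshev's inequality, some $Z_j$ is at least $\sqrt{2t}-1$ with probability tending to one. For the corresponding $h'=h^{(j)}$ and all $\gamma\le(1-\eta)\gamma_n^\circ$, \eqref{eq:Vsmall} gives
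\[
S(f_{h'})-V(h')\ge(nh')^{-1/2}=n^{-o(1)}.
\]

Assume also \eqref{eq:typ}, and let $h\in\cH$. If $nh\le n^\eta$, then $\Crit(h)\ge V(h)\ge n^{-\eta}$, because $\gamma\ge1/\Lambda$. If $nh>n^\eta$, the terms of $A(h)$ indexed by $h'$ and by $h_1$ give, respectively,
\[
A(h)\ge S(f_{h'})-V(h')-|b(h)|-O(n^{-c}),\qquad A(h)\ge|b(h)|-O(n^{-c}).
\]
Adding them shows that $A(h)\ge n^{-o(1)}$, uniformly in such $h$. \qed

\end{document}
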